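# The Price of Fast Sketches for Subspaces of $L_1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Any norm that embeds isometrically in $L_1$ can be $(1\pm\varepsilon)$-approximated from $O(\varepsilon^{-2})$ linear counters, all of which may change on each stream update. For $\ell_1$ itself, Nelson and Woodruff reduced the number of changes to $O^*(1)$ while keeping $O^*(\varepsilon^{-2})$ counters, where $O^*$ hides polylogarithmic factors. We determine how far this speedup extends.

For every sign-invariant norm that embeds isometrically in $L_1$, and every $1\le s\le\varepsilon^{-2}$, we give a linear sketch with $O^*(\varepsilon^{-2}+\varepsilon^{-4}/s^2)$ counters, of which an update changes $O^*(s)$. For every constant $\gamma>0$, this tradeoff is optimal up to a factor $\varepsilon^{-\gamma}$ among linear sketches with entries of $O^*(1)$ bits, whatever the estimator. The hard instance is a non-explicit overlapping group lasso norm in dimension $\mathrm{poly}(1/\varepsilon)$. For this norm, optimal size forces about $1/\varepsilon$ changes per update, and $O^*(1)$ changes force about $\varepsilon^{-4}$ counters. We prove corresponding tradeoffs for $L_p$, $0<p<2$. Our bounds do not count the storage of the sketching matrix.

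**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory

**Keywords:** streaming, sketching, update time, group lasso, lower bounds

## 1. INTRODUCTION

A linear sketch summarizes a vector $x\in\mathbb{R}^n$ by a short vector of counters $\Pi x$. When a stream update adds $v$ to $x_i$, we add $v$ times the $i$th column of $\Pi$ to the counters. The number of rows of $\Pi$ therefore governs the space, and the number of nonzero entries in a column governs the update time.

The basic family of norms with small sketches consists of the subspaces of $L_p$, $p\le 2$. Indyk's stable sketch [10] approximates each of them with $O(\varepsilon^{-2})$ dense rows. Conversely, a norm with a constant-size, constant-factor sketch embeds with constant distortion into $L_p$ for each fixed $p<1$ [2].

The family includes the cascaded norm $\ell_1(\ell_2)$ [11]. It also includes the *overlapping group lasso* norms $\sum_G\lambda_G\|x_G\|_2$ used in structured regression [12]. Such a sum arises whenever records are aggregated along several attributes at once, for example by source, by destination and by port.

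Nelson and Woodruff [20] showed that for $\ell_1$ the dense sketch can be replaced by one with $O^*(\varepsilon^{-2})$ rows and only $O^*(1)$ nonzeros per column. Is this a feature of $\ell_1$, or can every stable sketch be made fast at no cost in space? We show that speed has a polynomial price in general. For norms that depend only on the magnitudes $|x_i|$, we determine the exponent.

**Notation.** We write $O^*(f)$ for $O(f\cdot\mathrm{polylog}(n/\varepsilon))$, and similarly $\Omega^*$.

An *$(R,s)$-sketch* for $N$ is a random integer matrix $\Pi$ with at most $R$ rows and at most $s$ nonzeros per column, together with an estimator. For each $x\in\mathbb{R}^n$, the estimator must output $(1\pm\varepsilon)N(x)$ with probability at least $2/3$, given $\Pi x$ and the random coins. Both the matrix and the estimator may depend arbitrarily on $N$.

Fix $0<p\le q\le2$ with $p<2$, and a sufficiently large constant $C_0$. We call $N$ a *$(p,q)$-norm* if

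1. $N(x)=\|\sum_i x_if_i\|_{L_p}$ for some functions $f_1,\dots,f_n$;
2. $N$ is *sign-invariant*: changing the signs of coordinates does not change $N(x)$;
3. $N(e_i)\le1$ for all $i$, and $\|x\|_q\le C_0N(x)$ for all $x$.

For $p<1$ this is a quasi-norm. For $q=2$ the third condition is only a normalization. It holds once the coordinates are rescaled so that $N(e_i)=1$ (Lemma 4), and rescaling columns changes neither $R$ nor $s$.

A *group norm* is one of the form $(\sum_G\lambda_G\|x_G\|_q^p)^{1/p}$, with positive weights $\lambda_G$ and possibly overlapping sets $G\subseteq[n]$.

**Our Main Contribution.** We prove the following upper and lower bounds.

**THEOREM 1.** *For every $(p,q)$-norm on $\mathbb{R}^n$, every $0<\varepsilon<1/2$ and every $1\le s\le\varepsilon^{-2}$, there is an $(R,O^*(s))$-sketch with $O(\log(n/\varepsilon))$-bit entries and*
$$R=O^*\big(\varepsilon^{-2}+(\varepsilon^{-2}/s)^{q/p}\big).$$

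**THEOREM 2.** *Fix $\gamma>0$. For every sufficiently small $\varepsilon$ there is a $(p,q)$-norm, which is a group norm on $\varepsilon^{-O(1)}$ coordinates, with the following property. Every $(R,s)$-sketch for it with $w$-bit entries satisfies*
$$R\lambda=\Omega\Big(\varepsilon^{-2}+\big(\varepsilon^{-2+\gamma}/(s\lambda)\big)^{q/p}\Big),\qquad\text{where }\lambda=(w+\log(1/\varepsilon))\log(1/\varepsilon).$$
*This holds even if the sketch need only work for $x\in\{-1,0,1\}^n$.*

For $p=q=1$, Theorem 1 recovers the number of counters and the sparsity of [20]. For $p=1$ and $q=2$, it covers every sign-invariant subspace of $L_1$. It lowers the cost of an update from $\varepsilon^{-2}$ to $O^*(1/\varepsilon)$ while keeping $O^*(\varepsilon^{-2})$ counters, and Theorem 2 shows that this exponent is the best possible.

Without sign invariance, even a very large sketch may allow no speedup.

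**THEOREM 3.** *For sufficiently small $\varepsilon$ and every $n\ge C\varepsilon^{-2}$, there is a Euclidean norm on at most $2n$ coordinates for which every $(R,s)$-sketch with $R\le n/2$ and $w$-bit entries has $s(w+\log n)=\Omega(\varepsilon^{-2})$.*

Euclidean norms embed isometrically in every $L_p$, so Theorem 3 applies to subspaces of $L_1$. Its proof uses real inputs.

| Paper | Norms | Counters | Changed per update |
|---|---|---|---|
| [10] | all subspaces of $L_1$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| [7] | $\ell_1$ | $O^*(\varepsilon^{-3})$ | $O^*(1)$ |
| [15, 20] | $\ell_1$ | $O^*(\varepsilon^{-2})$ | $O^*(1)$ |
| this work | sign-invariant subspaces of $L_1$ | $O^*(\varepsilon^{-2}+\varepsilon^{-4}/s^2)$ | $O^*(s)$ |
| this work | a group lasso norm | $\Omega^*(\varepsilon^{-2}+\varepsilon^{-4+\gamma}/s^2)$ | $s$ |

**Figure 1:** Sketches for subspaces of $L_1$. The last row is a lower bound for entries of $O^*(1)$ bits.

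Throughout, the norm, the matrix and the coins are read-only data whose storage is not charged. The hard norms are chosen at random and depend on $\varepsilon$. The lower bounds concern linear sketches, and we do not claim them for arbitrary RAM programs.

### 1.1 Previous Work

Figure 1 summarizes the closest results. Ganguly and Cormode [7] gave fast $\ell_1$ sketches of size $O^*(\varepsilon^{-3})$. Nelson and Woodruff [20] removed the extra factor $1/\varepsilon$ by treating heavy coordinates separately. Kane, Nelson, Porat and Woodruff [15] obtained optimal space and fast updates for all $\ell_p$ with $0<p<2$; see also [13].

Sketches with $\mathrm{poly}(1/\varepsilon)$ dependence are known for cascaded norms [1, 11] and symmetric norms [4]. They rely on disjoint groups or on permutation invariance, and our norms need have neither.

For $\ell_2$, sparse Johnson–Lindenstrauss maps have about $1/\varepsilon$ nonzeros per column [14], which is nearly necessary [19]. That lower bound fixes the estimator to be the Euclidean norm of the sketch.

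Larsen, Nelson and Nguyen [17] proved update time lower bounds that allow arbitrary estimators. Their bounds hold for explicit problems in the non-adaptive cell probe model, but are smaller than $\log n$. We know of no earlier polynomial tradeoff between the size and the sparsity of a norm sketch with an unrestricted estimator.

### 1.2 Our Techniques

**The upper bound.** A row $\xi$ of the stable sketch satisfies $\mathbf{E}\cos\langle\xi,x\rangle=e^{-N(x)^p}$, which is the basis of the log-cosine estimator [16]. We delete most small entries of $\xi$ and enlarge the survivors so as to preserve their variance, as in sparse random projections [18]. Three difficulties arise.

The first is that heavy coordinates must be handled separately, as in [20], although we can learn them only approximately. Simply subtracting the approximations would lose their interaction with the residual vector. We restore this interaction using one complex weight per heavy coordinate. The product of the weights has second moment exactly $1$, however many factors it has.

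The second is that deleting entries introduces bias. We arrange for the mean to be an entire function of a thinning parameter, and extrapolate to the value at which nothing is deleted. This is Richardson extrapolation. Polynomial extrapolation was used for streaming entropy in [9].

The third is that the entries of $\xi$ are dependent, so a row occasionally has many large entries at once, and extrapolation then fails. Such rows need gentler thinning. Since they are rare, fewer samples suffice for them, and the two effects cancel. This allocation resembles multilevel Monte Carlo, which was applied to norm estimation in [24].

**The lower bound.** We place each coordinate in up to $T$ groups, deciding each membership at random. A column with far fewer than $T$ nonzeros cannot record these decisions. A Nisan–Wigderson design [21] lets us choose inputs on which any one of the $T$ families of groups determines the fine behavior of the norm.

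An encoder that does not know the memberships in that family faces a composition of Gap-Hamming with set disjointness, of the kind studied in [25]. We show that it must store a constant fraction of the relevant input bits. The proof uses the conditioning method of [3] and a correlation bound in the spirit of [8].

## 2. PRELIMINARIES

Constants $C$, and those hidden in asymptotic notation, may depend on $p,q,C_0$ and $\gamma$. We assume that $\varepsilon$ is below a sufficiently small constant. We write $\mathbf{i}=\sqrt{-1}$, write $\xi\circ x$ for the coordinatewise product, and write $\mathrm{sd}$ for standard deviation. Mutual information is measured in bits.

For $N(x)=\|\sum_ix_if_i\|_{L_p}$, integrating the $f_i$ against a symmetric $p$-stable random measure gives a random vector $\xi$ with
$$\mathbf{E}\,e^{\mathbf{i}\langle\xi,x\rangle}=e^{-N(x)^p}\quad\text{for all }x;$$
see [22, Chapter 3]. We call $\xi$ a *stable row*. The variable $\langle\xi,x\rangle/N(x)$ is standard $p$-stable. It has a density, and its magnitude exceeds $t$ with probability $O(t^{-p})$.

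If $N$ is sign-invariant, then so is the law of $\xi$. Averaging over signs gives
$$\mathbf{E}\prod_i\cos(\xi_ix_i)=e^{-N(x)^p}.\tag{1}$$

**LEMMA 4.** *Let $N$ satisfy conditions 1 and 2 in the definition of a $(p,q)$-norm.*

*(a) If $N(e_i)=1$ for all $i$, then $\|x\|_2\le C_pN(x)$.*

*(b) For all $t>0$, $\ \mathbf{E}\min\{1,\|\xi\circ x\|_2^2/t\}\le CN(x)^pt^{-p/2}$.*

PROOF. For (a), average over signs, then apply Khintchine's inequality and the reverse Minkowski inequality in $L_{p/2}$:
$$N(x)^p\ge c_p\int\Big(\sum_ix_i^2f_i^2\Big)^{p/2}\ge c_p\Big(\sum_ix_i^2\|f_i\|_{L_p}^2\Big)^{p/2}.$$

For (b), condition on the magnitudes $|\xi_i|$. The signs are then uniform, so the Paley–Zygmund inequality gives $\langle\xi,x\rangle^2\ge\|\xi\circ x\|_2^2/2$ with probability at least $1/12$. Hence
$$\mathbf{Pr}[\|\xi\circ x\|_2^2>tz]\le CN(x)^p(tz)^{-p/2}.$$
Integrate over $z\in(0,1)$, using $p<2$. □

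We also need CountSketch. Let $x_{-B}$ be $x$ with its $B$ entries of largest magnitude set to zero.

**THEOREM 5** (Charikar, Chen and Farach-Colton [5]). *There is a random $\{0,\pm1\}$ matrix with $O(B\log n)$ rows and $O(\log n)$ nonzeros per column whose product with $x$ yields, with probability at least $0.99$, a vector $\tilde x$ satisfying $\|\tilde x-x\|_\infty\le\|x_{-B}\|_2/\sqrt B$.*

The entries of $x_{-B}$ are at most $\|x\|_qB^{-1/q}$ in magnitude. Thus $\|x_{-B}\|_2^2\le\|x\|_q^2B^{1-2/q}$, and the error in Theorem 5 is at most $\|x\|_qB^{-1/q}$.

## 3. THE SPARSE SKETCH

Section 3.1 shows how to replace one stable row by a few sparse rows. Section 3.2 assembles these into the sketch of Theorem 1.

### 3.1 The Thin procedure: simulating a dense row

Fix a vector $\xi$ with nonzero entries, a threshold $\tau>0$ and a parameter $u\ge0$. Put $u_i=u$ if $|\xi_i|\le\tau$, and $u_i=0$ otherwise.

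The random vector $\eta=\mathsf{Thin}_{\tau,u}(\xi)$ has independent entries. With probability $\xi_i^2/(\xi_i^2+u_i)$, the entry $\eta_i$ is $\pm\sqrt{\xi_i^2+u_i}$ with a uniformly random sign. Otherwise it is $0$. Thus
$$\mathbf{E}\eta_i^2=\xi_i^2,\qquad\mathbf{E}\eta_i^4=\xi_i^2(\xi_i^2+u_i).\tag{2}$$
If $\xi$ is a stable row of a $(p,q)$-norm and $u\ge\tau^2$, then Lemma 4(b) with $x=e_i$ gives
$$\mathbf{Pr}[\eta_i\ne0]\le\mathbf{E}\min\{1,\xi_i^2/\tau^2\}\le C\tau^{-p}.\tag{3}$$

Suppose $x=y+r$, where the estimator knows $y$, and $\|r\|_\infty\le\delta$. From the counter $\langle\eta,x\rangle$ the estimator obtains $\langle\eta,r\rangle$. It then computes
$$W=\prod_i\Big(\cos(\xi_iy_i)+\mathbf{i}\,\frac{\eta_i}{\xi_i}\sin(\xi_iy_i)\Big),\qquad Z=\mathrm{Re}\big(We^{\mathbf{i}\langle\eta,r\rangle}\big).$$
Put $V=\|\xi\circ r\|_2^2$. In the next two lemmas $\xi$ is fixed.

**LEMMA 6.** *We have $\mathbf{E}|W|^2=1$. Moreover, $\mathbf{E}Z=H_{\xi,\tau}(u)$ for an entire function $H_{\xi,\tau}$ with the following properties.*

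1. *$H_{\xi,\tau}(0)=\prod_i\cos(\xi_ix_i)$.*
2. *If $\tau\delta\le1$, then $|H_{\xi,\tau}(u)|\le\exp(|u|\delta^2V/2)$ for all complex $u$ with $|u|\delta^2\le1$.*

PROOF. The factors of $W$ are independent. By (2), each has second moment $\cos^2(\xi_iy_i)+\sin^2(\xi_iy_i)=1$.

Define the entire functions
$$g(z)=\frac{1-\cos\sqrt z}{z},\qquad h(z)=\frac{\sin\sqrt z}{\sqrt z}.$$
Fix $i$, and put $a=\xi_ir_i$ and $v=u_ir_i^2$. Directly from the law of $\eta_i$,
$$A:=\mathbf{E}\cos(\eta_ir_i)=1-a^2g(a^2+v),\qquad A':=\mathbf{E}\Big[\frac{\eta_i}{\xi_i}\sin(\eta_ir_i)\Big]=a\,h(a^2+v).$$
Terms odd in $\eta_i$ have mean zero. Coordinate $i$ therefore contributes the factor
$$\phi_i(u)=A\cos(\xi_iy_i)-A'\sin(\xi_iy_i)$$
to $\mathbf{E}[We^{\mathbf{i}\langle\eta,r\rangle}]$.

Set $H_{\xi,\tau}=\prod_i\phi_i$. This function is entire, and it is real for real $u$. When $v=0$ we have $A=\cos a$ and $A'=\sin a$, so $\phi_i=\cos(\xi_ix_i)$. This proves the first property. It also shows that $|\phi_i(u)|\le1$ for all $u$ when $|\xi_i|>\tau$.

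Now let $|\xi_i|\le\tau$. Under the hypotheses of the second property, $|a|\le1$ and $|v|\le1$. The power series of $g$ and $h$ give $|g'|\le1/16$ and $|h'|\le1/4$ on $|z|\le2$. Hence
$$|A-\cos a|\le a^2|v|/16,\qquad|A'-\sin a|\le|a||v|/4.$$
By Cauchy–Schwarz and $|\sin a|\le|a|$,
$$|\phi_i(u)|^2\le|A|^2+|A'|^2\le1+a^2|v|\Big(\frac18+\frac1{256}+\frac12+\frac1{16}\Big)\le\exp(a^2|u|\delta^2).$$
Multiplying over $i$ finishes the proof. □

We want the value at $u=0$, but (3) guarantees sparsity only for $u\ge\tau^2$. For an integer $d$ and $l\in[d]$, define the Lagrange coefficients
$$c_l=\prod_{l'\in[d]\setminus\{l\}}\frac{l'^2}{l'^2-l^2}.$$
They satisfy $|c_l|=2(d!)^2/((d-l)!\,(d+l)!)\le2$. Also, $\sum_lc_lP(l^2\tau^2)=P(0)$ for every polynomial $P$ of degree less than $d$. Put
$$G_\tau(\xi)=\sum_{l=1}^dc_lH_{\xi,\tau}(l^2\tau^2).$$

**LEMMA 7.** *We always have $|G_\tau(\xi)|\le2d$. If $2d^2\tau^2\delta^2\max\{1,V\}\le1$, then*
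$$\Big|G_\tau(\xi)-\prod_i\cos(\xi_ix_i)\Big|\le8d\,2^{-d}.$$

PROOF. The first claim follows from $|\mathbf{E}Z|\le\mathbf{E}|W|\le1$.

For the second, Lemma 6 gives $|H_{\xi,\tau}|\le2$ on the disc $|u|\le2d^2\tau^2$. All nodes $l^2\tau^2$ lie within half this radius. By Cauchy's estimates, the Taylor polynomial of degree $d-1$ at $0$ has error at most $\sum_{t\ge d}2\cdot2^{-t}=4\cdot2^{-d}$ at each node. The extrapolation is exact for this polynomial, and $\sum_l|c_l|\le2d$. □

### 3.2 The final algorithm

Let $d$, $D$ and $j_*$ be sufficiently large integers of order $\log(1/\varepsilon)$, and let $L=Cd^2D(j_*+1)$. Set
$$\tau=(\varepsilon^{-2}/s)^{1/p},\qquad\delta=\frac1{2d\tau},\qquad\tau_j=\tau2^{-j/2},\qquad k_j=\lceil L\varepsilon^{-2}2^{-jp/2}\rceil.$$
By Lemma 7, the threshold $\tau_j$ is adequate whenever $V\le2^j$. Each trial below uses a few *probes* to find an adequate level $j$.

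Choose $C_1$ so that the magnitude of a standard $p$-stable variable lies in $[1/C_1,C_1]$ with probability at least $0.99$. The algorithm appears in Figure 2.

> **Rows.**
>
> 1. Take one stable row $\xi^0$.
> 2. Take a CountSketch with $B=\lceil(3C_0/\delta)^q\rceil$.
> 3. For each level $j=0,\dots,j_*$, create $k_j$ independent trials. A trial draws a fresh stable row $\xi$, which is not itself a row of the sketch. Independently given $\xi$, it draws $D$ *probe rows* from $\mathsf{Thin}_{\tau,\tau^2}(\xi)$ and, for each $l\in[d]$, a *measurement row* from $\mathsf{Thin}_{\tau_j,\,l^2\tau_j^2}(\xi)$.
> 4. Round the entries in Steps 1 and 3 toward zero to multiples of $\varepsilon^2/(C_0n)$, and store them as integers in these units.
>
> **Estimator.**
>
> 5. Let $\Lambda$ be $2C_1$ times the magnitude of the counter from Step 1. If $\Lambda=0$, output $0$. Otherwise divide all counters by $\Lambda$, so that they describe $x/\Lambda$.
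> 6. Compute $\tilde x$ from the CountSketch. Set $y_i=\tilde x_i$ if $|\tilde x_i|\ge2\delta/3$, and $y_i=0$ otherwise. Write $r=x/\Lambda-y$.
> 7. In each trial, compute $\langle\eta,r\rangle$, up to rounding, for each of its rows $\eta$. Let $J$ be the least nonnegative integer such that $2^J$ is at least $4$ times the square of every probe value. Compute $Z_l$ from the $l$th measurement row as in Section 3.1. A trial of level $j$ returns $\mathbf{1}_{J=j}\sum_lc_lZ_l$.
> 8. Average the trials within each level, and let $\Phi$ be the sum of these averages. Output $\Lambda(-\ln\Phi)^{1/p}$, or $0$ if $\Phi\notin(0,1)$.

**Figure 2:** The sketch for a $(p,q)$-norm.

PROOF OF THEOREM 1. We may assume $x\neq0$.

*Scale and heavy coordinates.* Since $\|x\|_1\le n\|x\|_q\le nC_0N(x)$, rounding changes each counter by at most $\varepsilon^2N(x)$. With probability at least $0.99$ we therefore have $N(x)\le\Lambda\le4C_1^2N(x)$. Condition on such a $\Lambda$ and rename $x/\Lambda$ as $x$. Now $1/(4C_1^2)\le N(x)\le1$, and the rounding errors are at most $\varepsilon^2$.

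By Theorem 5, $\|\tilde x-x\|_\infty\le\delta/3$ with probability at least $0.99$. Condition on such an $\tilde x$. If $y_i\ne0$, then $|r_i|\le\delta/3\le|x_i|$. If $y_i=0$, then $|r_i|=|x_i|\le\delta$. In either case,
$$|r_i|\le\min\{\delta,|x_i|\}.\tag{4}$$
The trials are independent of everything conditioned on so far.

*The probes.* Fix $\xi$, and let $Y=\langle\eta,r\rangle$ be the exact value of a probe. By (2) and $\tau\delta\le1$,
$$\mathbf{E}Y^2=V,\qquad\mathbf{E}Y^4\le3V^2+V.$$
If $V>1$, Paley–Zygmund gives $Y^2\ge V/2$ with probability at least $1/16$. In that case the square of the computed value is at least $V/4$, so $2^J\ge V$. Therefore
$$\mathbf{Pr}[V>2^J]\le(15/16)^D.\tag{5}$$

Conversely, if $J\ge j\ge1$, then some probe has $Y^2>2^j/16$, allowing for rounding. Markov's inequality, (4) and Lemma 4(b) give
$$\mathbf{Pr}[J\ge j]\le D\,\mathbf{E}\min\{1,16V2^{-j}\}\le CD2^{-jp/2}.\tag{6}$$
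The final bound also holds trivially for $j=0$.

*Bias.* The pair $(\xi,J)$ has the same distribution at every level. Given $\xi$, the measurement rows are independent of $J$. Rounding changes each $Z_l$ by at most $\varepsilon^2|W_l|$, where $W_l$ is its weight. Hence
$$\mathbf{E}\Phi=\mathbf{E}\big[\mathbf{1}_{J\le j_*}G_{\tau_J}(\xi)\big]\pm2d\varepsilon^2.$$
Lemma 7 applies to $G_{\tau_J}(\xi)$ whenever $V\le2^J$. Using (1), (5) and (6),
$$\big|\mathbf{E}\Phi-e^{-N(x)^p}\big|\le8d2^{-d}+(2d+1)(15/16)^D+CD2^{-j_*p/2}+2d\varepsilon^2\le4\varepsilon.$$

*Variance.* Even after rounding, $|Z_l|\le|W_l|$. By Lemma 6, a trial of level $j$ thus has second moment at most $4d^2\,\mathbf{Pr}[J=j]$. By (6) and the choice of $L$,
$$\mathbf{Var}[\Phi]\le\sum_{j=0}^{j_*}\frac{Cd^2D2^{-jp/2}}{k_j}\le\frac{\varepsilon^2}{100}.$$
So $\Phi=e^{-N(x)^p}\pm5\varepsilon$ with probability at least $0.99$. Since $N(x)=\Theta(1)$, the output has relative error $O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives the required accuracy.

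*Resources.* The trials use $O^*(\varepsilon^{-2})$ rows, and the CountSketch uses $O^*(\tau^q)=O^*((\varepsilon^{-2}/s)^{q/p})$. By (3), the expected number of nonzeros that the trials put in one column is at most
$$(D+d)\sum_{j=0}^{j_*}k_j\min\{1,C\tau^{-p}2^{jp/2}\}\le(D+d)(j_*+1)(1+CLs)=O^*(s).$$
The trials are independent, and each contributes at most $D+d$ nonzeros to a column. By a Chernoff bound and a union bound, all columns have $O^*(s)$ nonzeros with probability at least $0.99$.

The stable tail bound likewise shows that all entries are at most $\mathrm{poly}(n/\varepsilon)$ in magnitude with probability at least $0.99$. If either of these two events fails, use the zero matrix. The total failure probability is at most $0.05$. □

## 4. OPTIMALITY OF THE TRADEOFF

We first prove a communication lemma. We then construct the norm and deduce Theorem 2.

### 4.1 Encoders with limited information

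Let $\nu\ge4$ be an integer. Independently for each position $i$ in a finite set, draw a type $\sigma_i$ and bits $x_i,b_i$ as follows.

| Type | Probability | $x_i$ | $b_i$ |
|---|---|---|---|
| $\mathsf A$ | $1/2$ | uniform | $0$ |
| $\mathsf B$ | $1/2-1/\nu$ | $0$ | uniform |
| $\mathsf C$ | $1/\nu$ | uniform | uniform, independent of $x_i$ |

Then $\mathbf{Pr}[b_i=1]=1/4$. We also use $\mathsf A,\mathsf B,\mathsf C$ for the sets of positions of each type. Put $\bar x_i=2x_i-1$, $\bar b_i=2b_i-1$ and
$$\Psi=\sum_{i\in\mathsf C}\bar x_i\bar b_i.$$

Let $\omega$ be independent of $(\sigma,x,b)$. An *encoder* $\Pi$ is a map chosen from a finite set as a function of $(b,\omega)$. It need not be linear. The estimator will be allowed to see $\mathcal V=(\sigma,b,\omega,\Pi(x))$.

**LEMMA 8.** *Suppose that every possible encoder takes at most $2^\ell$ values, and let $I=I(\Pi;b)$. Then*
$$\mathbf{E}\big[\mathbf{E}[\Psi\mid\mathcal V]^2\big]\le24(\ell+I)/\nu.$$

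PROOF. Given $\sigma$, the vector $x$ is uniform on the positions $\mathsf A\cup\mathsf C$ and is independent of $(b,\omega)$. Hence we may define
$$m_i=\mathbf{E}[\bar x_i\mid\sigma,\Pi,\Pi(x)]=\mathbf{E}[\bar x_i\mid\mathcal V],\qquad\rho_i=\mathbf{E}[\bar b_i\mid\sigma,\Pi].$$

By Pinsker's inequality, a sign with mean $m$ has relative entropy at least $m^2/2$ from a uniform sign. Information about independent variables is superadditive. Also $I(\Pi;b\mid\sigma)\le I$, because $\sigma\to b\to\Pi$ is a Markov chain. These facts give
$$\mathbf{E}\sum_{i\in\mathsf A}m_i^2\le2\ell,\qquad\mathbf{E}\sum_{i\in\mathsf B}\rho_i^2\le2I.\tag{7}$$

*Step 1: the sketch reveals little about each $x_i$ of type $\mathsf C$.* Fix $i$ and the types of all other positions. Let $\mu_0$ and $\mu_1$ be the laws of $\Pi$ given $b_i=0$ and $b_i=1$. They do not depend on $\sigma_i$. Put $\mu=(\mu_0+\mu_1)/2$ and $\rho=(\mu_1-\mu_0)/(2\mu)$, so that $\mu_0=(1-\rho)\mu$.

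Given $\Pi=\pi$, the conditional mean of $m_i^2$ is the same number $\Delta(\pi)\in[0,1]$ whether $\sigma_i=\mathsf A$ or $\sigma_i=\mathsf C$. This is because $x$ has the same law in both cases. Therefore
$$\mathbf{E}[m_i^2\mid\sigma_i=\mathsf C]=\sum_\pi\mu\Delta,\quad\ \mathbf{E}[m_i^2\mid\sigma_i=\mathsf A]=\sum_\pi(1-\rho)\mu\Delta,\quad\ \mathbf{E}[\rho_i^2\mid\sigma_i=\mathsf B]=\sum_\pi\rho^2\mu.$$
Since $1\le2(1-\rho)+\rho^2$, the first quantity is at most twice the second plus the third.

Average over the other types and sum over $i$. The three types have probabilities $1/2$, at least $1/4$, and $1/\nu$, so (7) yields
$$\mathbf{E}\sum_{i\in\mathsf C}m_i^2\le8(\ell+I)/\nu.\tag{8}$$

*Step 2: the encoder knows little about $b_{\mathsf C}$.* Fix the set $\mathsf A$. On its complement, $b$ is uniform. The set $\mathsf C$ is a random subset of the complement, sampled at rate $2/\nu$ independently of $(b,\Pi)$.

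For each value of $\mathsf C$, the chain rule and the independence of the bits give
$$I(\Pi;b_{\mathsf C})\le\sum_{i\in\mathsf C}I(\Pi;b_i\mid b_{<i}).$$
Averaging over $\mathsf C$ and then over $\mathsf A$,
$$I(\Pi;b_{\mathsf C}\mid\sigma)\le(2/\nu)\,I(\Pi;b\mid\mathsf A)\le2I/\nu.\tag{9}$$

*Step 3: combining the two.* Fix $(\sigma,\Pi)$, restrict all vectors to $\mathsf C$, and let $Q=\mathbf{E}[mm^{\mathsf T}\mid\sigma,\Pi]$. Since $m$ is a conditional expectation of a uniform sign vector, $0\preceq Q\preceq\mathrm{Id}$.

We have $\mathbf{E}[\Psi\mid\mathcal V]=\langle\bar b,m\rangle$, and $\bar b$ is independent of $m$ given $(\sigma,\Pi)$. The quantity to be bounded is thus $\mathbf{E}[\bar b^{\mathsf T}Q\bar b]$.

For a uniform sign vector $z$ and a standard Gaussian vector $g$,
$$\mathbf{E}e^{z^{\mathsf T}Qz/4}=\mathbf{E}e^{\langle z,Q^{1/2}g\rangle/\sqrt2}\le\mathbf{E}e^{g^{\mathsf T}Qg/4}=\det(\mathrm{Id}-Q/2)^{-1/2}\le e^{\mathrm{tr}(Q)/2}.$$
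Now use the variational inequality $\mathbf{E}_Pf\le\mathrm{KL}(P\|P')+\ln\mathbf{E}_{P'}e^f$, with relative entropy in nats. Take $P$ to be the conditional law of $\bar b$, and $P'$ to be uniform. Averaging over $(\sigma,\Pi)$,
$$\mathbf{E}[\bar b^{\mathsf T}Q\bar b]\le4I(\Pi;b_{\mathsf C}\mid\sigma)+2\,\mathbf{E}\,\mathrm{tr}(Q).$$
The lemma follows from (8) and (9). □

### 4.2 The hard norm

Assume $\gamma<1/2$ and put $\alpha=p/q$. Let $K=2^a$ be the largest power of two that is at most $(100\varepsilon)^{-2}$. Let $T\ge1$ and $\nu\ge4$ be integers with
$$2TK^{2\gamma}(\nu K)^\alpha\le K.\tag{10}$$

Put $h=2^{\lceil2/\gamma\rceil}$. At most $2^ah^{(1-\gamma)a}\le h^a/K$ words in $[h]^a$ agree with a given word in more than $\gamma a$ places. Since $T\le K$, we can greedily choose $T$ words that pairwise agree in at most $\gamma a$ places. Their graphs are sets $S_1,\dots,S_T\subseteq[a]\times[h]$, each of size $a$, with pairwise intersections of size at most $\gamma a$.

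The coordinates of our norm are the pairs $(l,y)\in[\nu]\times\{0,1\}^{[a]\times[h]}$, so $n=\nu K^h=\varepsilon^{-O(1)}$. For each $t\in[T]$, the value of $y|_{S_t}$ partitions the coordinates into $K$ sets, which we call the *$t$-cells*.

Draw independent *membership bits* $b_{i,t}$, each equal to $1$ with probability $1/4$, and denote the whole array by $\mathbf b$. Each $t$-cell gives one group, consisting of those coordinates $i$ in the cell with $b_{i,t}=1$. Define
$$F_{\mathbf b}(x)=T\|x\|_q^p+\sum_{\text{groups }G}\|x_G\|_q^p,\qquad N_{\mathbf b}=\big(F_{\mathbf b}/2T\big)^{1/p}.$$

Since $\ell_q$ embeds isometrically in $L_p$ for $p\le q\le2$, so does $N_{\mathbf b}$. Also $N_{\mathbf b}(e_i)\le1$ and $\|x\|_q\le2^{1/p}N_{\mathbf b}(x)$. Thus $N_{\mathbf b}$ is a $(p,q)$-norm for every $\mathbf b$.

**LEMMA 9.** *Let $c=10^{-5}$ and $\delta_0=(\varepsilon/4\nu)^2$. Let $\mathcal E$ be a set of at most $2^{cnT}$ maps on $\{0,1\}^n$, each taking at most $2^{c\nu K}$ values. Then there is a $\mathbf b$ for which no distribution on $\mathcal E$, with any estimator, gives a $(1\pm\varepsilon)$-approximation to $N_{\mathbf b}(x)$ with failure probability at most $\delta_0$ for each $x\in\{0,1\}^n$.*

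PROOF. Suppose that every $\mathbf b$ has such a distribution and estimator.

*Choosing the input.* A *$t$-fiber* is a set of $\nu K$ coordinates obtained by fixing $y$ outside $S_t$. Given $\mathbf b$, choose $t$ and a $t$-fiber $X$ uniformly, and set $x=0$ outside $X$. For $i\in X$, draw $x_i$ independently from its conditional law in Section 4.1, given $b_i=b_{i,t}$.

For each $\mathbf b$, fix the coins so that the failure probability on this input distribution is at most $\delta_0$. The encoder $\Pi\in\mathcal E$ is now a function of $\mathbf b$.

The $nT/(\nu K)$ vectors $b=(b_{i,t})_{i\in X}$, indexed by the pairs $(t,X)$, are independent. Their mutual informations with $\Pi$ therefore sum to at most $\log|\mathcal E|\le cnT$. By Markov's inequality, we can fix a pair $(t,X)$ for which $I(\Pi;b)\le3c\nu K$ and the failure probability over $\mathbf b$ and $x$ is at most $3\delta_0$.

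We are now in the setting of Section 4.1, with $\omega$ consisting of all the other membership bits. We have $\mathbf{E}\Psi=0$ and $\mathbf{E}\Psi^2=K$, and Lemma 8 gives
$$\mathbf{E}\big[\mathbf{E}[\Psi\mid\mathcal V]^2\big]\le96cK.\tag{11}$$
Write $F=F_{\mathbf b}(x)=F_0+F_1$, where $F_0$ is the contribution of the groups in the $t$-cells.

*The $t$-cells.* These split $X$ into $K$ blocks of size $\nu$, and
$$F_0=\sum_{\text{blocks}}\Big(\sum_{i\in\text{block}}x_ib_i\Big)^\alpha.$$
The inner sums are independent binomial variables with mean $1/4$. Thus $\mathbf{E}F_0\le K/4$ and $\mathrm{sd}(F_0)\le\sqrt K$.

Let $\zeta_i$ be the inner sum of the block containing $i$, with the term $i$ omitted. It equals $0$ with probability at least $3/4$. Averaging over the four values of $(x_i,b_i)$ for type $\mathsf C$ gives
$$\mathbf{E}[\Psi F_0]=\sum_{i\in X}\frac1{4\nu}\mathbf{E}\big[(\zeta_i+1)^\alpha-\zeta_i^\alpha\big]\ge\frac{3K}{16}.\tag{12}$$

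*The remaining terms.* The variable $F_1$ is a function of $(x,\omega)$. Given $(\sigma,x,\omega)$, the signs $\bar b_i$ for $i\in\mathsf C$ are uniform. Hence $\mathbf{E}[\Psi F_1]=0$.

For $t'\ne t$, the $t'$-cells split $X$ into $2^{|S_t\cap S_{t'}|}\le K^\gamma$ pieces of equal size. Regard $T\|x\|_q^p$ as coming from $T$ more pieces, each equal to $X$. Then $F_1=\sum_P\chi_P^\alpha$, where $\chi_P$ is a binomial count on the piece $P$ with mean $\mu_P\in[|P|/16,|P|]$.

Every piece has $|P|\ge4K^{1-\gamma}$. By (10),
$$F_1\le\sum_P|P|^\alpha\le2TK^\gamma(\nu K)^\alpha\le K^{1-\gamma}.$$
Since $|z^\alpha-1|\le|z-1|$ for $z\ge0$, we have $\mathrm{sd}(\chi_P^\alpha)\le\mu_P^\alpha/\sqrt{\mu_P}\le4|P|^\alpha/\sqrt{|P|}$. Summing over the pieces gives $\mathrm{sd}(F_1)\le2\sqrt K$.

Altogether, $\mathrm{sd}(F)\le3\sqrt K$ and $(\mathbf{E}F^2)^{1/2}\le2K$, and $F\le2\nu K$ always.

*The contradiction.* Convert the estimate of $N_{\mathbf b}(x)$ into an estimate $\hat F$ of $F$, truncated to $[0,2\nu K]$. It is a function of $\mathcal V$. When the estimator succeeds, $|\hat F-F|\le3\varepsilon F$. So
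$$\big(\mathbf{E}(\hat F-F)^2\big)^{1/2}\le6\varepsilon K+2\nu K\sqrt{3\delta_0}\le7\varepsilon K\le0.07\sqrt K.$$
By (12) and Cauchy–Schwarz, $\mathbf{E}[\Psi\hat F]\ge3K/16-0.07K>0.11K$. On the other hand, (11) gives
$$\mathbf{E}[\Psi\hat F]=\mathbf{E}\big[\mathbf{E}[\Psi\mid\mathcal V]\,(\hat F-\mathbf{E}F)\big]\le\sqrt{96cK}\cdot3.07\sqrt K<0.1K.$$
This is a contradiction. □

PROOF OF THEOREM 2. For each power of two $T$, let $\nu_T$ be the largest nonnegative integer satisfying (10). Call $T$ *admissible* if $\nu_T\ge4$, and let $n_T$ be the corresponding dimension.

Describe a matrix by listing its nonzero entries column by column. Let $\mathcal E_T$ consist of the integer matrices with $n_T$ columns that have descriptions of at most $cn_TT-1$ bits and take at most $2^{c\nu_TK}$ values on binary inputs. For each admissible $T$, Lemma 9 gives a norm that is hard for $\mathcal E_T$.

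Let $N$ be the $\ell_p$-sum, on disjoint sets of coordinates, of these norms and a copy of $\ell_q^K$. Since $p\le q$, this is again a group norm and a $(p,q)$-norm. Its dimension is $\varepsilon^{-O(1)}$.

Consider an $(R,s)$-sketch for $N$ with $w$-bit entries. We may assume $R\le\varepsilon^{-O(1)}$, as otherwise there is nothing to prove. Restricting to the appropriate columns gives a sketch for each summand.

The sketch for $\ell_q^K$ gives a one-way protocol, with $O(R\lambda)$ bits, that estimates the Hamming distance between two $K$-bit strings to within $3\varepsilon K\le0.03\sqrt K$. This task requires $\Omega(K)$ bits [23]. Thus $R\lambda=\Omega(K)$.

Next, stack $O(\log(1/\varepsilon))$ independent copies of the sketch and take the median estimate. This reduces the failure probability below every $\delta_0$ in use. The resulting matrices need $O(s\lambda)$ bits per column and take $2^{O(R\lambda)}$ values on binary inputs.

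Choose a power of two $T=\Theta(s\lambda)$ with a sufficiently large constant. If $T$ is admissible, then the restricted matrices meet the description bound of $\mathcal E_T$. By Lemma 9 they cannot all lie in $\mathcal E_T$, so
$$R\lambda=\Omega(\nu_TK)=\Omega\big((K^{1-2\gamma}/T)^{q/p}\big).$$
If $T$ is not admissible, then $(K^{1-2\gamma}/2T)^{q/p}<4K$, and the same conclusion follows from $R\lambda=\Omega(K)$.

Finally, $K=\Theta(\varepsilon^{-2})$. Running the argument with $\gamma/4$ in place of $\gamma$ gives the theorem. □

## 5. NORMS WITHOUT SIGN INVARIANCE

PROOF OF THEOREM 3. Let $K=\lceil C\varepsilon^{-2}\rceil\le n$, and let $\kappa=\lfloor c'\varepsilon^{-2}\rfloor$ for a small constant $c'>0$. Let $\mathcal E$ be the set of integer matrices $\Pi=(\Pi_1,\Pi_2)$ with $n+K$ columns, at most $n/2$ rows, and descriptions of at most $\kappa n/4-1$ bits. For $U\in\{0,1\}^{K\times n}$, let $\mathcal K$ be the left kernel of $\Pi_1+\Pi_2U$.

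*Choosing $U$.* Fix $\Pi\in\mathcal E$, and reveal a uniformly random $U$ one column at a time. Let $\mathcal K_i$ be the left kernel of the first $i$ columns of $\Pi_1+\Pi_2U$. These spaces decrease and have dimension at most $n/2$. Hence $\mathcal K_i=\mathcal K_{i-1}$ for at least $n/2$ values of $i$.

If $\dim\Pi_2^{\mathsf T}\mathcal K_{i-1}\ge\kappa$, this equality confines the $i$th column of $U$ to an affine subspace of codimension at least $\kappa$. That event has probability at most $2^{-\kappa}$. A union bound over the sets of such steps gives
$$\mathbf{Pr}[\dim\Pi_2^{\mathsf T}\mathcal K\ge\kappa]\le2^{n-\kappa n/2}.$$
Since $|\mathcal E|\le2^{\kappa n/4}$, we can fix $U$ so that $\dim\Pi_2^{\mathsf T}\mathcal K<\kappa$ for every $\Pi\in\mathcal E$.

*Two indistinguishable inputs.* Take the input $(x,Ux-v)$, where $x$ and $v$ have independent centered Gaussian entries with standard deviations $\Lambda$ and $\theta\in\{1,1+10\varepsilon\}$ respectively. Its sketch is $(\Pi_1+\Pi_2U)x-\Pi_2v$.

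The projection of the sketch on $\mathcal K$ is a linear image of $v$ of rank less than $\kappa$. Its laws for the two values of $\theta$ are therefore within total variation distance $O(\varepsilon\sqrt\kappa)\le1/20$.

The projection on $\mathcal K^\perp$ is $\Lambda$ times a nondegenerate Gaussian, shifted by a linear function of $v$. The effect of this shift in total variation tends to $0$ as $\Lambda\to\infty$. Since $\mathcal E$ is finite, one value of $\Lambda$ makes the two laws of the whole sketch $1/10$-close for every $\Pi\in\mathcal E$.

*The norm.* Define
$$N(x,z)=\big(\|Ux-z\|_2^2+\beta^2\|x\|_2^2\big)^{1/2},$$
with $\beta>0$ sufficiently small. If $C$ is large, our input has norm $(1\pm2\varepsilon)\theta\sqrt K$ with probability at least $0.98$. A sketch for $N$ thus determines $\theta$ with probability greater than $0.65$, which is impossible if all its matrices lie in $\mathcal E$.

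Each of its matrices has a description of $O(ns(w+\log n))$ bits. It follows that $s(w+\log n)=\Omega(\kappa)$. □

It remains open to prove Theorem 2 for an explicit norm. This may be difficult, since lower bounds for sparse factorizations of explicit matrices are closely tied to matrix rigidity [6].

## 6. REFERENCES

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *STOC*, 2015.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[4] J. Błasiok, V. Braverman, S. R. Chestnut, R. Krauthgamer, and L. F. Yang. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

[5] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

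[6] Z. Dvir, A. Golovnev, and O. Weinstein. Static data structure lower bounds imply rigidity. In *STOC*, 2019.

[7] S. Ganguly and G. Cormode. On estimating frequency moments of data streams. In *RANDOM*, 2007.

[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[9] N. J. A. Harvey, J. Nelson, and K. Onak. Sketching and streaming entropy via approximation theory. In *FOCS*, 2008.

[10] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53(3), 2006.

[11] T. S. Jayram and D. P. Woodruff. The data stream space complexity of cascaded norms. In *FOCS*, 2009.

[12] R. Jenatton, J.-Y. Audibert, and F. Bach. Structured variable selection with sparsity-inducing norms. *J. Mach. Learn. Res.*, 12, 2011.

[13] P. Kacham, R. Pagh, M. Thorup, and D. P. Woodruff. Pseudorandom hashing for space-bounded computation with applications in streaming. In *FOCS*, 2023.

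[14] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 61(1), 2014.

[15] D. M. Kane, J. Nelson, E. Porat, and D. P. Woodruff. Fast moment estimation in data streams in optimal space. In *STOC*, 2011.

[16] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[17] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *STOC*, 2015.

[18] P. Li, T. Hastie, and K. W. Church. Very sparse random projections. In *KDD*, 2006.

[19] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *STOC*, 2013.

[20] J. Nelson and D. P. Woodruff. Fast Manhattan sketches in data streams. In *PODS*, 2010.

[21] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49(2), 1994.

[22] G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

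[23] D. P. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.

[24] D. P. Woodruff, S. Xie, and S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

[25] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *STOC*, 2012.
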